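# A Short Proof of the Properties of the Large Population Estimator for the Coupling Parameters in a Curie-Weiss Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ballesteros, Naumkin, and Toth proposed an inexpensive estimator for the coupling parameters of a Curie-Weiss model with non-interacting groups. Their main theorem says that it is consistent up to a bias which vanishes for large populations, that it is asymptotically normal, and that it satisfies a large deviation principle and an exponential error bound. We give a short, self-contained proof of the whole theorem. At low temperature, the function which defines the estimator is twice the derivative of the coin tossing entropy with respect to the squared mean vote. Two lower bounds on this function, both read off its power series, take the place of the integral representations, Laplace expansions, and combinatorial moment calculations of the original proof. The constants in the error bound come out independent of the population size.

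**MSC 2020**: 62F10, 82B20, 60F05, 60F10

**Keywords**: Curie-Weiss model, Large population approximation, Parameter estimation, Asymptotic normality, Large deviations

## 1 Introduction

The Curie-Weiss model describes a ferromagnet by $N$ spins with values $\pm1$, each of which tends to follow the average of the others. The strength of this tendency is a parameter $\beta\ge0$. The sum $S$ of the spins is typically of order $\sqrt N$ if $\beta<1$ and of order $N$ if $\beta>1$. The classical limit theorems are due to Ellis and Newman [11], and Kirsch [15] derives them by the method of moments. A textbook account is [13, Chapter 2].

If the spins are read as votes, $\beta$ measures the cohesion of a group, and one would like to recover it from observed ballots. This inverse problem was studied in [12], and the maximum likelihood estimator was analysed in [2]. Ballesteros, Naumkin, and Toth [3] replaced the expectation of $S^2$ in the likelihood equation by its large population approximation, so that the partition function need not be computed. Later articles treat samples from a subset of the voters [4] and two interacting groups [1]. These also rest on moment asymptotics for the model.

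The main theorem of [3] is its Theorem 14. The proof given there applies a Hubbard-Stratonovich transformation and Laplace's method to the correlations of all orders, and assembles the moments of $S$ by counting index patterns. It also derives a large deviation principle in the population size from Varadhan's lemma. We need none of these steps. Instead, we compare the model with fair coin tossing by means of the function
$$g(y)=\frac{\operatorname{artanh}\sqrt y}{\sqrt y}=1+\frac y3+\frac{y^2}5+\cdots .$$
The bound $g\ge1$ governs the high temperature regime, and the bound $g'\ge1/3$ governs the low temperature regime. They lead to one limit statement, Proposition 13. The large population claims of the theorem follow by inserting the test functions $y$, $y^2$, and $e^{\pm\theta y}$ into it.

The individual techniques have precedents. Combining the central limit theorem with uniform integrability to evaluate exponentially weighted expectations is a classical device (see [16, 6], and [5, Section 4] for the Curie-Weiss weight). Bounding the distribution of $S$ through the coin tossing entropy is standard [9, Section 1.1]. So is conditioning on all spins but one [7], which we use to recover the familiar mean-field bound $\mathbb E S^2\le N/(1-\beta)$. Related concentration inequalities appear in [7] and [8, Proposition 5.1]. Our contribution is the reduction of the theorem to these few steps. The entropy is uniformly convex as a function of $(S/N)^2$, so a single second order Taylor bound covers all $\beta>1$, with absolute constants and no localisation near the minima.

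The main result is Theorem 8, which is Theorem 14 of [3]. We also obtain Proposition 6, which is Proposition 11 of [3] and is not needed for the theorem. No result about the Curie-Weiss model is quoted in the proofs.

Section 2 defines the model. Section 3 defines the estimator and states the results, which are proved in Section 4. The Appendix lists the textbook results we use.

## 2 The Curie-Weiss Model

There are $M$ groups of voters, indexed by $\lambda\in\mathbb N_M:=\{1,\dots,M\}$.

**Definition 1.** For $N\in\mathbb N$ and $\beta\ge0$, let $\mathbb P_{\beta,N}$ be the probability measure on $\{-1,1\}^N$ with weights proportional to
$$\exp\Big(\frac{\beta}{2N}(x_1+\dots+x_N)^2\Big).$$
The *Curie-Weiss model* with group sizes $\boldsymbol N=(N_1,\dots,N_M)$ and coupling parameters $\boldsymbol\beta=(\beta_1,\dots,\beta_M)$ is the product of the measures $\mathbb P_{\beta_\lambda,N_\lambda}$.

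The voting margin $S_\lambda$ is the sum of the votes in group $\lambda$. When only one group is involved, we drop the index and write $S=X_1+\dots+X_N$. The symbols $\mathbb E$ and $\mathbb V$ denote expectation and variance. Under $\mathbb P_{0,N}$ the votes are independent fair coin tosses, and for every function $F$,
$$\mathbb E_{\beta,N}F(S)=\frac{\mathbb E_{0,N}\big[F(S)\,e^{\beta S^2/(2N)}\big]}{\mathbb E_{0,N}\,e^{\beta S^2/(2N)}}.\tag{1}$$

## 3 Estimation of $\boldsymbol\beta$ for Large Populations

### 3.1 The Estimator $\hat{\boldsymbol\beta}^\infty_{\boldsymbol N}$

We recall the construction in [3]. We observe $n$ independent realisations of the model, with voting margins $S_\lambda^{(1)},\dots,S_\lambda^{(n)}$ in group $\lambda$, and set
$$T_\lambda:=\frac1n\sum_{j=1}^n\big(S^{(j)}_\lambda\big)^2,\qquad \boldsymbol T:=(T_1,\dots,T_M).$$

**Definition 2.** For $\beta\ge0$, let $m(\beta)$ be the largest solution of $\tanh(\beta x)=x$. Let $m(\infty):=1$.

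**Definition 3.** Fix $0<b_1<1<b_2$, and set $I_h:=[0,b_1]$ and $I_l:=[b_2,\infty)$. Let $D_{\rm high}>0$ be arbitrary, and let $D_{\rm low}>0$ be any constant such that
$$\big|\mathbb E_{\beta,N}(S/N)^2-m(\beta)^2\big|<r_N:=D_{\rm low}\frac{(\ln N)^{3/2}}{\sqrt N},\qquad\beta\in I_l,\ N\ge2.\tag{2}$$
Let $\kappa\in\{0,1\}$ be the smallest value of $S^2$. For group sizes $N$ with
$$a_N:=\frac N{1-b_1}+D_{\rm high}\sqrt N\ <\ c_N:=\big(m(b_2)^2-r_N\big)N^2,\tag{3}$$
we split $[\kappa,N^2]$ into the intervals
$$J_h:=[\kappa,a_N],\qquad J_c:=(a_N,c_N),\qquad J_l:=[c_N,N^2].$$

As in [3], we assume throughout that $\beta_\lambda\in I_h\cup I_l$ and that $N_\lambda$ satisfies (3), for every $\lambda$.

**Remark 4.** In [3], the constants $D_{\rm high}$ and $D_{\rm low}$ are supplied by the moment bounds of Proposition 22 there. Definition 3 covers those choices, but we do not rely on that proposition: we will see that every $D_{\rm low}\ge8$ satisfies (2). Theorem 8 uses (2) only at the true parameters. Condition (3) holds for all large $N$, and it implies $N\ge2$ and $\kappa<N<a_N<c_N<N^2$.

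**Definition 5.** Let $\mathcal E:=[-\infty,\infty]\cup\{\mathrm u\}$, where $\mathrm u$ ('undefined') is an isolated point. Define $\Phi_N:[\kappa,N^2]\to\mathcal E$ by
$$\Phi_N(t):=\begin{cases}1-N/t&\text{if }t\in J_h,\\ \mathrm u&\text{if }t\in J_c,\\ \text{the }\gamma\in(1,\infty]\text{ with }m(\gamma)^2N^2=t&\text{if }t\in J_l,\end{cases}$$
where $1-N/0:=-\infty$. The estimator is
$$\hat{\boldsymbol\beta}^\infty_{\boldsymbol N}=(\hat\beta_1,\dots,\hat\beta_M):=\boldsymbol\Phi(\boldsymbol T):=\big(\Phi_{N_1}(T_1),\dots,\Phi_{N_M}(T_M)\big).$$

### 3.2 Main Results

**Proposition 6.** *Fix $\boldsymbol N$.*

1. *If all $\beta_\lambda$ are positive, there is an $\eta_1>0$ such that for all $n$,*
$$\mathbb P\big\{\hat\beta_\lambda\in[-\infty,0)\cup\{\infty\}\text{ for some }\lambda\big\}\le2e^{-\eta_1n}.$$
2. *There are $\eta_2,\eta_3>0$ such that for all $n$,*
$$\sup_{\boldsymbol\beta\in I_h^M}\mathbb P\big\{\hat\beta_\lambda\in I_l\text{ for some }\lambda\big\}\le e^{-\eta_2n},\qquad\sup_{\boldsymbol\beta\in I_l^M}\mathbb P\big\{\hat\beta_\lambda\in I_h\text{ for some }\lambda\big\}\le e^{-\eta_3n}.$$

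The theorem involves two more objects.

**Definition 7.** The vector $\tilde{\boldsymbol\beta}_{\boldsymbol N}=(\tilde\beta_1,\dots,\tilde\beta_M)$ is determined by
$$\mathbb E_{\beta_\lambda,N_\lambda}S_\lambda^2=\begin{cases}N_\lambda/(1-\tilde\beta_\lambda)&\text{if }\beta_\lambda\in I_h,\\ m(\tilde\beta_\lambda)^2N_\lambda^2&\text{if }\beta_\lambda\in I_l.\end{cases}$$
With $\Lambda_\lambda^*(t):=\sup_{\theta\in\mathbb R}\{\theta t-\ln\mathbb E_{\beta_\lambda,N_\lambda}e^{\theta S_\lambda^2}\}$ and $\inf\emptyset:=\infty$, we set
$$\boldsymbol J(y):=\sum_{\lambda=1}^M\inf\big\{\Lambda^*_\lambda(t)\ \big|\ \Phi_{N_\lambda}(t)=y_\lambda\big\},\qquad y\in\mathcal E^M.\tag{4}$$

**Theorem 8.** *The estimator has the following properties, where $\boldsymbol N$ is fixed in all limits $n\to\infty$.*

1. *$\hat{\boldsymbol\beta}^\infty_{\boldsymbol N}\to\tilde{\boldsymbol\beta}_{\boldsymbol N}$ in probability as $n\to\infty$.*
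2. *$\tilde{\boldsymbol\beta}_{\boldsymbol N}\to\boldsymbol\beta$ as all $N_\lambda\to\infty$.*
3. *$\sqrt n\,(\hat{\boldsymbol\beta}^\infty_{\boldsymbol N}-\tilde{\boldsymbol\beta}_{\boldsymbol N})\to\mathcal N(0,\Sigma_{\boldsymbol N})$ in distribution as $n\to\infty$, where $\Sigma_{\boldsymbol N}$ is diagonal.*

   *(a) If $\beta_\lambda\in I_h$, then*
   $$(\Sigma_{\boldsymbol N})_{\lambda\lambda}=(1-\tilde\beta_\lambda)^4\,\mathbb V_{\beta_\lambda,N_\lambda}\big[S_\lambda^2/N_\lambda\big]\xrightarrow[N_\lambda\to\infty]{}2(1-\beta_\lambda)^2.$$
   *(b) If $\beta_\lambda\in I_l$, then*
   $$(\Sigma_{\boldsymbol N})_{\lambda\lambda}=\frac{\mathbb V_{\beta_\lambda,N_\lambda}\big[S_\lambda^2/N_\lambda^2\big]}{\big[2m(\tilde\beta_\lambda)m'(\tilde\beta_\lambda)\big]^2}\xrightarrow[N_\lambda\to\infty]{}0.$$
4. *$\hat{\boldsymbol\beta}^\infty_{\boldsymbol N}$ satisfies a large deviation principle with rate $n$ and good rate function $\boldsymbol J$, whose only zero is $\tilde{\boldsymbol\beta}_{\boldsymbol N}$. Moreover, for each $\varepsilon>0$ there are $\boldsymbol N_\varepsilon\in\mathbb N^M$ and $B_\varepsilon,C_\varepsilon>0$ such that*
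$$\mathbb P\big\{|\hat{\boldsymbol\beta}^\infty_{\boldsymbol N}-\boldsymbol\beta|\ge\varepsilon\big\}\le C_\varepsilon e^{-B_\varepsilon n}\qquad\text{for all }\boldsymbol N\ge\boldsymbol N_\varepsilon\text{ and }n\in\mathbb N.\tag{5}$$

**Remark 9.** Three points in the statement need a comment.

(i) In statements 1 and 3, the values $\mathrm u$ and $\pm\infty$ play no role, since their probability tends to $0$.

(ii) The distance in (5) is left undefined in [3] when a coordinate equals $\mathrm u$. We take the Euclidean distance over the other coordinates. Section 4.4 shows that (5) remains true if every occurrence of $\mathrm u$ counts as an error. The only exception arises when some $\beta_\lambda$ equals $b_1$. In that case the stricter version holds with constants depending on $\boldsymbol N$, and it is false with uniform constants.

(iii) The formula for the rate function printed in [3] has the squaring map in its constraint, where (4) has the map defining the estimator. We read this as a misprint. The function is derived there by contraction along the latter map, and Remark 15 of [3] places its minimum at $\tilde{\boldsymbol\beta}_{\boldsymbol N}$.

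## 4 Proofs of Proposition 6 and Theorem 8

### 4.1 Approximation of the Squared Voting Margin

We consider one group. For $y\in[0,1]$, set
$$g(y):=\sum_{k=0}^\infty\frac{y^k}{2k+1},\qquad h(y):=\frac12\int_0^yg(z)\,\mathrm dz=\sum_{k=0}^\infty\frac{y^{k+1}}{(2k+1)(2k+2)}.$$
Then $g$ is an increasing homeomorphism from $[0,1]$ onto $[1,\infty]$, and $h$ is finite and continuous on $[0,1]$. On $[0,1)$ we have $g\ge1$ and $g'\ge1/3$, so that
$$h(y)\ge y/2\qquad\text{and}\qquad h''(y)\ge1/6.\tag{6}$$

**Lemma 10.** *The function $m^2:[1,\infty]\to[0,1]$ is the inverse of $g$. In particular, on $(1,\infty)$ the function $m$ is positive, strictly increasing, and smooth, and $g'(m^2)=1/(2mm')$.*

*Proof.* For $0<x<1$, we have $xg(x^2)=\operatorname{artanh}x$. Hence $\tanh(\beta x)=x$ is equivalent to $g(x^2)=\beta$. The remaining claims follow from $g'>0$ and the inverse function theorem. ∎

The next lemma is Chernoff's bound for a fair coin.

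**Lemma 11.** *For $x\in[0,1)$ and $y\in[0,1]$,*
$$\mathbb E_{0,N}\,e^{(S-Nx)\operatorname{artanh}x}=e^{-Nh(x^2)},\tag{7}$$
$$\mathbb P_{0,N}\big\{(S/N)^2\ge y\big\}\le2e^{-Nh(y)}.\tag{8}$$

*Proof.* With $\theta=\operatorname{artanh}x$, the left side of (7) is $e^{-N(x\theta-\ln\cosh\theta)}$. As functions of $x$, both $x\theta-\ln\cosh\theta$ and $h(x^2)$ vanish at $0$ and have derivative $\operatorname{artanh}x$. This proves (7). Markov's inequality and the symmetry of $S$ give (8) for $y=x^2<1$, and the case $y=1$ follows by letting $y\nearrow1$. ∎

**Proposition 12.** *Let $N\ge2$.*

1. *We have $\mathbb E_{\beta,N}S^2\ge N$, with strict inequality if $\beta>0$. If $\beta<1$, then $\mathbb E_{\beta,N}S^2\le N/(1-\beta)$.*
2. *If $\beta>1$, then $Y:=(S/N)^2$ satisfies*
$$\mathbb E_{\beta,N}\exp\Big(\frac N{12}\big(Y-m(\beta)^2\big)^2\Big)\le2N,\qquad\mathbb E_{\beta,N}\big(Y-m(\beta)^2\big)^2\le\frac{12\ln(2N)}N.\tag{9}$$

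*Proof.* 1. Let $R:=S-X_1$. Given $X_2,\dots,X_N$, the values $X_1=\pm1$ have probabilities proportional to $e^{\pm\beta R/N}$. Hence
$$\rho:=\mathbb E[X_1R]=\mathbb E\big[R\tanh(\beta R/N)\big]\ge0,$$
with strict inequality if $\beta>0$. In particular, $\mathbb ES^2=\mathbb ER^2+2\rho+1\ge\mathbb ER^2$. Since the votes are exchangeable and $|\tanh z|\le|z|$,
$$\mathbb ES^2=N\,\mathbb E[X_1S]=N+N\rho\le N+\beta\,\mathbb ER^2\le N+\beta\,\mathbb ES^2.$$
Both claims follow.

2. Write $m=m(\beta)$, so that $\beta m=\operatorname{artanh}m$. The tangent line inequality $S^2/(2N)\ge Nm^2/2+m(S-Nm)$ and (7) give
$$\mathbb E_{0,N}\,e^{\beta S^2/(2N)}\ge e^{N(\beta m^2/2-h(m^2))}.$$
Inserting this and (8) into (1), we obtain for each $y\in[0,1]$
$$\mathbb P_{\beta,N}\{Y=y\}\le2\exp\Big(-N\Big[h(y)-h(m^2)-\frac\beta2(y-m^2)\Big]\Big)\le2\exp\Big(-\frac N{12}(y-m^2)^2\Big).$$
The last step is Taylor's theorem, using $h'(m^2)=g(m^2)/2=\beta/2$ and (6). As $Y$ takes at most $N$ values, the first bound in (9) follows. Jensen's inequality gives the second. ∎

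By (9), the left side of (2) is at most $\sqrt{24(\ln N)/N}$. Since $\sqrt{24}<8\ln2$, every $D_{\rm low}\ge8$ satisfies (2), as claimed in Remark 4.

For $\beta\in I_h$, Proposition 12 gives $\kappa<\mathbb E_{\beta,N}S^2<a_N$. For $\beta\in I_l$, (2) and the monotonicity of $m$ give $\mathbb E_{\beta,N}S^2>c_N$. Also, $\mathbb E_{\beta,N}S^2<N^2$ because $S^2$ is not constant. Thus, for $k\in\{h,l\}$,
$$\beta\in I_k\quad\Longrightarrow\quad\mathbb E_{\beta,N}S^2\text{ lies in the interior of }J_k.\tag{10}$$

The following notation lets us treat both regimes together. Here $G$ is a standard normal random variable.

| Regime | $Y$ | $Y_\infty$ | $\mu:=\mathbb EY_\infty$ | $\mathbb VY_\infty$ | $f(y)$ |
|---|---|---|---|---|---|
| $\beta<1$ | $S^2/N$ | $G^2/(1-\beta)$ | $1/(1-\beta)$ | $2/(1-\beta)^2$ | $1-1/y$ |
| $\beta>1$ | $S^2/N^2$ | $m(\beta)^2$ | $m(\beta)^2$ | $0$ | $g(y)$ |

**Proposition 13.** *Let $\beta\ge0$, $\beta\ne1$, and $s:=|1-\beta|/4$. If $\varphi:[0,\infty)\to\mathbb R$ is continuous and $\varphi(y)e^{-sy}$ is bounded, then*
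$$\mathbb E_{\beta,N}\,\varphi(Y)\xrightarrow[N\to\infty]{}\mathbb E\,\varphi(Y_\infty).$$

*Proof.* If $\beta>1$, then $Y$ takes values in $[0,1]$ and tends to $m(\beta)^2$ in probability by (9). This implies the claim.

Let $\beta<1$. Under $\mathbb P_{0,N}$, the central limit theorem shows that $Y$ tends to $G^2$ in distribution. By (8) and (6), $\mathbb P_{0,N}\{Y\ge y\}\le2e^{-y/2}$ for all $y\ge0$. Hence $\sup_N\mathbb E_{0,N}e^{\theta Y}<\infty$ for each $\theta<1/2$. Since $s+\beta/2<1/2$, the variables $\varphi(Y)e^{\beta Y/2}$ and $e^{\beta Y/2}$ have bounded $p$-th absolute moments for some $p>1$. Their expectations therefore converge (Lemma 14), and (1) yields
$$\mathbb E_{\beta,N}\,\varphi(Y)\to\frac{\int_{\mathbb R}\varphi(z^2)\,e^{-(1-\beta)z^2/2}\,\mathrm dz}{\int_{\mathbb R}e^{-(1-\beta)z^2/2}\,\mathrm dz}=\mathbb E\,\varphi\Big(\frac{G^2}{1-\beta}\Big).\qquad∎$$

### 4.2 Proof of Proposition 6

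By Hoeffding's inequality (Theorem 17), a deviation of $T$ from $\mathbb ES^2$ by at least $d>0$ in a given direction has probability at most $e^{-2nd^2/N^4}$.

The event in statement 1 requires $T<N$ or $T=N^2$ in some group, whereas $N<\mathbb ES^2<N^2$. Its probability $p$ is thus at most $2Mq^n$ for some $q<1$. Hence $p\le p^{1/M}\le2q^{n/M}$.

By (10), an estimate in the wrong regime requires a deviation of at least $c_N-a_N$, whatever the value of $\beta$. As the groups are independent, both suprema in statement 2 are at most $p_n:=1-(1-q^n)^M$ for some $q<1$. Since $p_n<1$ and $p_n\le Mq^n$ for all $n$, we have $\sup_np_n^{1/n}<1$. ∎

### 4.3 Proof of Theorem 8

Fix a group. Let $\bar Y$ be the sample mean of $Y$, which is $T/N$ or $T/N^2$ according to the regime, and let $\mu_N:=\mathbb E_{\beta,N}Y$. By Lemma 10 and (10),
$$\beta=f(\mu),\qquad\tilde\beta=f(\mu_N),\qquad\hat\beta=f(\bar Y)\ \text{ whenever }\bar Y\in U_N,$$
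where $U_N$ is a neighbourhood of $\mu_N$ which does not depend on $n$. The function $f$ is smooth near $\mu$ and near $\mu_N$.

**Statement 1.** By the law of large numbers, $\bar Y\to\mu_N$ in probability. Hence $\hat\beta=f(\bar Y)$ with probability tending to $1$, and $\hat\beta\to f(\mu_N)=\tilde\beta$ in probability.

**Statement 2.** Proposition 13 with $\varphi(y)=y$ gives $\mu_N\to\mu$. Hence $\tilde\beta\to f(\mu)=\beta$.

**Statement 3.** By the central limit theorem and the delta method (Theorem 15),
$$\sqrt n\,(\hat\beta-\tilde\beta)\to\mathcal N\big(0,f'(\mu_N)^2\,\mathbb V_{\beta,N}Y\big)$$
in distribution. The groups are independent, so the convergence is joint and the covariance matrix is diagonal. In the high temperature regime, $f'(\mu_N)=\mu_N^{-2}=(1-\tilde\beta)^2$. In the low temperature regime, $f'(\mu_N)=1/(2m(\tilde\beta)m'(\tilde\beta))$ by Lemma 10. This gives the stated entries.

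By Proposition 13 with $\varphi(y)=y$ and $\varphi(y)=y^2$, the entries tend to $f'(\mu)^2\,\mathbb VY_\infty$ as $N\to\infty$. This limit is $2(1-\beta)^2$ for $\beta<1$ and $0$ for $\beta>1$.

**Statement 4, the bound (5).** Let $\delta>0$. The two functions
$$\theta\mapsto\mathbb E\,e^{\theta(\pm(Y_\infty-\mu)-\delta)}$$
have value $1$ and derivative $-\delta$ at $\theta=0$. So there are $\theta\in(0,s]$ and $B>0$ for which both are strictly below $e^{-B}$. By Proposition 13, the same holds with $Y$ in place of $Y_\infty$ for all $N$ beyond some $N_0$. Markov's inequality and the independence of the observations now give
$$\mathbb P\{|\bar Y-\mu|\ge\delta\}\le\sum_\pm\Big(\mathbb E_{\beta,N}\,e^{\theta(\pm(Y-\mu)-\delta)}\Big)^n\le2e^{-Bn},\qquad N\ge N_0,\ n\in\mathbb N.\tag{11}$$

Choose $\delta\in(0,\mu)$ so that $|y-\mu|<\delta$ implies $|f(y)-\beta|<\varepsilon/\sqrt M$. Since $a_N$ is of order $N$ and $c_N$ is of order $N^2$, we may enlarge $N_0$ so that
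$$(\mu+\delta)N<c_N\qquad\text{and}\qquad(\mu-\delta)N^2>a_N,\qquad N\ge N_0.$$
On the event $|\bar Y-\mu|<\delta$, we then have $T\notin J_l$ if $\beta<1$, and $T\notin J_h$ if $\beta>1$. So either $\hat\beta=\mathrm u$, or $\hat\beta=f(\bar Y)$ and $|\hat\beta-\beta|<\varepsilon/\sqrt M$. A union bound over the groups proves (5), with $C_\varepsilon=2M$ and with $B_\varepsilon$ the smallest of their constants $B$.

**Statement 4, the large deviation principle.** The vector $\boldsymbol T$ takes values in the box $K:=\prod_\lambda[\kappa_\lambda,N_\lambda^2]$. By Cramér's theorem (Theorem 16) and the independence of the groups, it satisfies a large deviation principle with rate function $I(t)=\sum_\lambda\Lambda_\lambda^*(t_\lambda)$. The map $\boldsymbol\Phi$ has jumps, so we carry out the contraction directly.

First, $I$ is continuous on $K$. Indeed, let $p>0$ be the smaller of $\mathbb P\{S^2=\kappa\}$ and $\mathbb P\{S^2=N^2\}$. Then $\mathbb Ee^{\theta S^2}\ge pe^{\theta t}$ for all $\theta\in\mathbb R$ and $t\in[\kappa,N^2]$, so $\Lambda^*\le-\ln p$ on this interval. A finite, convex, lower semicontinuous function on a compact interval is continuous.

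Now let $O\subset\mathcal E^M$ be a Borel set and $A:=\boldsymbol\Phi^{-1}(O)$. By (4) and the continuity of $I$,
$$\inf_O\boldsymbol J=\inf_AI=\inf_{\bar A}I.$$
So Cramér's upper bound for $A$ is the required upper bound for $O$. Suppose next that $O$ is open. The intervals $J_h,J_c,J_l$ divide $K$ into $3^M$ boxes with non-empty interior, and $\boldsymbol\Phi$ is continuous on each. The set $A$ meets each box in a relatively open set, so every point of $A$ is a limit of interior points of $A$. Hence $\inf_{A^\circ}I=\inf_AI$, and Cramér's lower bound is the required lower bound.

The map $\Phi_N$ restricts to homeomorphisms on $J_h$ and $J_l$. Each summand in (4) is therefore continuous on the disjoint compact sets $\Phi_N(J_h)$, $\{\mathrm u\}$, $\Phi_N(J_l)$, and infinite elsewhere. So $\boldsymbol J$ has compact level sets. Finally, $\theta\mapsto\ln\mathbb Ee^{\theta S^2}$ is convex with derivative $\mathbb ES^2$ at $0$, so $\Lambda^*$ vanishes exactly at $\mathbb ES^2$. By (10), this point lies outside the closure of $J_c$, and $\Phi_N$ maps it to $\tilde\beta$. Thus $\tilde{\boldsymbol\beta}_{\boldsymbol N}$ is the only zero of $\boldsymbol J$. ∎

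### 4.4 The Probability of an Undefined Estimate

We justify Remark 9(ii) by bounding $\mathbb P\{\hat\beta=\mathrm u\}$ for one group. For fixed $N$, this probability decays exponentially in $n$, by (10) and Hoeffding's inequality. It remains to decide when the decay is uniform over large $N$.

If $\beta<b_1$, then $\hat\beta=\mathrm u$ implies $\bar Y-\mu>1/(1-b_1)-\mu>0$, and (11) gives a uniform bound.

If $\beta\ge b_2$, then $\hat\beta=\mathrm u$ implies $\mu-\bar Y>r_N$. The observed values $Y^{(j)}$ then satisfy $\sum_j(Y^{(j)}-\mu)^2>nr_N^2$. Since $Nr_N^2=D_{\rm low}^2(\ln N)^3$, Markov's inequality and (9) give, for all large $N$ and all $n$,
$$\mathbb P\{\hat\beta=\mathrm u\}\le\big(2Ne^{-Nr_N^2/12}\big)^n\le e^{-n}.$$

If $\beta=b_1$, fix $n$ and let $N\to\infty$. By Proposition 13, $\bar Y$ tends in distribution to $\mu\chi_n^2/n$, where $\chi^2_n$ is chi-squared with $n$ degrees of freedom. Also, $a_N/N\to\mu$ and $c_N/N\to\infty$. Hence $\mathbb P\{\hat\beta=\mathrm u\}\to\mathbb P\{\chi^2_n>n\}$. This limit tends to $1/2$ as $n\to\infty$, so no uniform exponential bound exists.

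## Appendix

Besides the law of large numbers and the central limit theorem for i.i.d. variables, we use the following standard results.

**Lemma 14** (Uniform Integrability, [17, Section 2.5]). *If $W_N\to W$ in distribution and $\sup_N\mathbb E|W_N|^p<\infty$ for some $p>1$, then $\mathbb EW_N\to\mathbb EW$.*

**Theorem 15** (Delta Method, [17, Theorem 3.1]). *If $\sqrt n(W_n-w)\to\mathcal N(0,\sigma^2)$ in distribution and $f$ is differentiable at $w$, then $\sqrt n(f(W_n)-f(w))\to\mathcal N(0,f'(w)^2\sigma^2)$ in distribution.*

**Theorem 16** (Cramér, [10, Theorem 2.2.30]). *Let $\bar W_n$ be the mean of $n$ independent copies of a bounded random vector $W$ in $\mathbb R^M$, and let $I(t):=\sup_{\theta\in\mathbb R^M}\{\langle\theta,t\rangle-\ln\mathbb Ee^{\langle\theta,W\rangle}\}$. For every Borel set $A$,*
$$-\inf_{A^\circ}I\le\liminf_{n\to\infty}\frac1n\ln\mathbb P\{\bar W_n\in A\}\le\limsup_{n\to\infty}\frac1n\ln\mathbb P\{\bar W_n\in A\}\le-\inf_{\bar A}I.$$

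**Theorem 17** (Hoeffding, [14]). *Let $\bar W_n$ be the mean of $n$ independent copies of a random variable $W$ with values in $[0,L]$. For $d>0$ and either sign, $\mathbb P\{\pm(\bar W_n-\mathbb EW)\ge d\}\le e^{-2nd^2/L^2}$.*
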